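# A short proof of the small-weight approximation theorem for piecewise smooth functions

Claude

*Autonomous unpublished manuscript*

*Three hidden layers and repeated neurons*

**Abstract**

Shin, Zhang and Karniadakis gave an $L_p$ error bound for approximating piecewise smooth functions by ReLU networks with a prescribed architecture and bounded parameters. We prove it with one explicit network that has three hidden layers and parameters in $[-1,1]$. For $p\ge 1/2$, the only approximation tools are Taylor's theorem and linear interpolation in one variable. Smaller $p$ require one more lemma, also proved here. The printed statement needs two corrections, one of which concerns only $p<1/2$, and we show that it is false without either of them.

**Keywords** ReLU networks, Small weights, Piecewise smooth functions, Approximation theory

**MSC Codes** 41A25, 41A46, 68T07

## 1 Introduction

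In this note, we give a short proof of Theorem 6.1 of Shin et al. (2024). The theorem concerns functions $\mathbb I_Kg$, where $g$ and the boundary of $K$ are Hölder smooth. It bounds the error of approximating them by a ReLU neural network (NN) whose weights and biases do not exceed a given $\mathrm M\ge1$ in absolute value.

The original proof follows Petersen and Voigtlaender (2018) and uses eighteen auxiliary results. It approximates $g$ and each boundary chart by deep networks. It then composes the charts with Heaviside networks, assembles $\mathbb I_K$ with cutoff networks, and multiplies the result by the approximation of $g$. Large weights are removed along the way by rescaling layers.

Our proof does not approximate $\mathbb I_K$, and it has no final product and no rescaling layers. It rests on one count. With $W$ Taylor patches for $g$, the boundary has to be located to within $W^{-\alpha}$ for a certain $\alpha\in(0,1)$, and this takes only $O(W^{1-\alpha})$ patches. A layer of width $O(W)$ therefore has room for $W^\alpha$ copies of one neuron per boundary patch. That many copies suffice to switch the output off outside $K$ with unit weights. The whole network is formula (B.2).

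The individual devices are known. Local Taylor polynomials built from shared monomials appear in Petersen and Voigtlaender (2018). Kohler and Langer (2021) switch a neuron off by subtracting a multiple of the distance to a box. Shin et al. (2024) use repeated neurons in place of large weights. Expanding polynomials in powers of linear forms is classical (Pinkus, 1999). Lemma A.2 is the construction of Yarotsky (2017); see Petersen and Voigtlaender (2018) for wider layers and Schmidt-Hieber (2020) for unit weights. Our contribution is the count above and the network that it permits.

Two other works are close in subject. Caragea et al. (2023) approximate indicators of sets with Barron-class boundaries using three hidden layers and growing weights. Nagler (2026) obtains optimal rates with unit weights for Hölder functions without jumps, by bit extraction.

In Section 2, we fix notation. In Section 3, we state the theorem and compare it with the printed version. Appendices A–C contain the complete proof. Appendix D, which the proof does not use, justifies the two corrections.

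## 2 Neural networks

Let $\phi(t)=\max\{t,0\}$. A ReLU NN $\Phi$ alternates affine maps with componentwise applications of $\phi$, and ends with an affine map. We use the same letter for the function that it computes. The architecture $\vec n_\Phi$ lists the widths of the hidden layers, and $|\Phi|_\infty$ is the largest absolute value of a weight or bias. We call $\Phi$ a *unit network* if $|\Phi|_\infty\le1$. The symbol $a^{\oplus j}$ stands for $j$ consecutive entries equal to $a$, and $\mathbb N=\{1,2,\dots\}$.

A unit network $\mathbb R^d\to\mathbb R$ can be *padded* in three ways, each giving a unit network that computes the same function.

- A layer can be widened by neurons with zero parameters.
- Layers of width at least $2d$ can be placed in front. They carry $\phi(\pm x_i)$, from which $x_i=\phi(x_i)-\phi(-x_i)$ is recovered.
- Layers of width at least $2$ can be placed at the end. They carry $\phi(\pm\Phi)$.

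## 3 Approximation with small weights

Let $d\ge2$ and $r\ge 1$ be integers, let $\beta,B,p\in(0,\infty)$, and put

$$\Omega=[-1/2,1/2]^d,\qquad \alpha=\frac{\beta}{d-1+\beta},\qquad \beta'=\frac{d\alpha}{p}.$$

Constants, including those in $O(\cdot)$, depend only on $r,\beta,d,B,p$ unless stated otherwise.

Write $n=\lceil\beta\rceil-1$. The class $\mathcal F_{\beta,d,B}$ consists of the functions in $C^n(\Omega)$ whose derivatives of order at most $n$ are bounded by $B$, and whose derivatives of order $n$ are $(\beta-n)$-Hölder with constant $B$.

A set $K\subset\Omega$ belongs to $\mathcal K_{r,\beta,d,B}$ if every $y\in\Omega$ admits an index $i$ and a function $\gamma\in\mathcal F_{\beta,d-1,B}$ such that

$$x\in K\iff x_i+\gamma(x_{-i})\ge0\qquad\text{for } x\in\Omega,\ \|x-y\|_\infty\le2^{-r}. \tag{3.1}$$

Here $x_{-i}$ is $x$ with its $i$-th coordinate deleted. The target class is

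$$\mathcal E^p_{r,\beta,d,B}=\{\mathbb I_Kg:\ K\in\mathcal K_{r,\beta,d,B},\ g\in\mathcal F_{\beta',d,B}\}.$$

The architecture is determined by the following data.

- Let $m,k,L\in\mathbb N$ satisfy $m=k(L-1)$, and let $s'_g,r'_g,s''_g,r''_g,r'''_g\in\mathbb N$.
- Let $n'=\lceil\beta'\rceil-1$, $\mathfrak n=\lceil\log_2\max\{n',1\}\rceil$ and $P=\binom{d+n'}{d}$.
- Let $N_g=\lfloor2^{(2m+1)/(d+\beta')}\rfloor$. Rounding up instead would only widen the layers.

Set $\vec n_{\tilde\times}=(3(2^k+2))^{\oplus L}$ and

$$\begin{aligned}
\vec n_{\theta_2}&=\big(2^{\mathfrak n-1}P\,\vec n_{\tilde\times},\ \dots,\ 2^0P\,\vec n_{\tilde\times},\ (2s'_g)^{\oplus(r'_g-1)}\big)+(2d)^{\oplus(\mathfrak nL+r'_g-1)},\\
\vec n_{\theta_g}&=\big(\vec n_{\theta_2},\ 2(N_g^d+d),\ (2N_g^d(ds''_g+1))^{\oplus(r''_g+r'''_g)}\big).
\end{aligned}\tag{3.2}$$

Let $\vec n_{\theta_K}$ be any vector of widths that are all at least $2d$. This includes the vector (6.2) of Shin et al. (2024), whose entries are at least $2^{rd+1}$. When vectors of different lengths are added, the shorter one is extended by zeros at either end.

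If $\beta'>2d$, which forces $p<1/2$, we require the last $r'_g-1$ layers of $\vec n_{\theta_2}$ to have room for the monomials of degree $2,\dots,n'$:

$$r'_g=1\qquad\text{or}\qquad 2s'_g\ge P-d-1. \tag{3.3}$$

**Theorem 3.1.** *Let $\mathrm M\ge1$. Every $f\in\mathcal E^p_{r,\beta,d,B}$ admits a ReLU NN $\Phi$ with $\vec n_\Phi=(\vec n_{\theta_K}+\vec n_{\theta_g},\vec n_{\tilde\times})$ and $|\Phi|_\infty\le1\le\mathrm M$ such that*

$$\|\Phi-f\|_{L_p(\Omega)}\le\tilde C\cdot2^{-\frac{\beta}{p(d-1+\beta)+\beta}(2m+1)},$$

*where $\tilde C=\tilde C(r,\beta,d,B,p)$.*

*Proof.* See Appendix C. □

**Remark 3.2.** The function class, the range of $p$, the rate and the dependence of $\tilde C$ are those of Theorem 6.1 of Shin et al. (2024). That theorem also assumes lower bounds on $m$ and several inequalities linking $\mathrm M$ to the architecture. None of these is needed.

**Remark 3.3.** We have made two corrections to the printed statement.

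1. Formula (6.3) of Shin et al. (2024) has $\beta,n$ where (3.2) has $\beta',n'$. This is a misprint: their Appendix 6.D obtains $\theta_g$ by applying their Theorem 6.B.1 to $g\in\mathcal F_{\beta',d,B}$, which gives (3.2). With the printed widths the statement is false (Example D.1).
2. Condition (3.3) is not printed, although the original construction has to pass all its Taylor polynomials through the layers in question. Without such a condition the statement is false for large $\beta'$ (Example D.2). We do not claim that (3.3) is the weakest possible condition.

## Appendix A Approximation of monomials

The first lemma is the only one needed when $\beta'\le2d$, and so in particular when $p\ge1/2$.

**Lemma A.1** (One layer). *Fix $\nu\in\mathbb N$. For each $W\in\mathbb N$ there are $O(W)$ neurons $\phi(a\cdot x-\tau)$, with parameters in $[-1,1]$, such that on $\Omega$ every monomial of degree at most $\nu$ is within $O(W^{-2})$ of an affine combination of them with coefficients $O(1)$. The constants depend only on $d$ and $\nu$.*

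*Proof.* Expanding the power and summing over the signs gives

$$x_{i_1}\cdots x_{i_j}=\frac{j^j}{2^jj!}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\Big(\frac{e_1x_{i_1}+\dots+e_jx_{i_j}}{j}\Big)^j.$$

It therefore suffices to treat $O(1)$ powers $t^j$, where $t=a\cdot x$ and $\|a\|_1\le1$. Interpolate $t^j$ linearly on $W$ equal subintervals of $[-1/2,1/2]$. The error is $O(W^{-2})$. The interpolant is a constant plus a combination of the functions $\phi(t-\tau)$, with $\tau$ a node. The coefficients are its initial slope and its slope jumps, which are $O(1)$. □

**Lemma A.2** (Many layers). *Let $n'\ge2$ and $b=2^k$. There is a unit network with $\mathfrak nL$ hidden layers of width at most $2(b+1)P$, and no output bias, whose outputs $y_\mu$, $1\le|\mu|\le n'$, satisfy*

$$|y_\mu|\le1/2,\qquad |y_\mu-x^\mu|\le\mathfrak n\,b^{-2L}\qquad\text{on }\Omega.$$

*Each hidden layer contains the neurons $\phi(\pm x_i)$.*

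*Proof.* On $[0,1]$, let $\psi(t)=t(1-t)$. Let $S$ and $Z$ be piecewise linear with nodes $j/b$ and values $S(j/b)=\psi(j/b)$ and $Z(j/b)=j\bmod 2$. Between consecutive nodes,

$$\psi(t)-S(t)=\Big(t-\frac jb\Big)\Big(\frac{j+1}b-t\Big)=b^{-2}\psi(Z(t)).$$

Write $Z^\ell$ for the $\ell$-th iterate of $Z$, and put $\psi_\ell=\sum_{0\le i<\ell}b^{-2i}S\circ Z^i$. Iterating the identity gives $0\le\psi_L\le\psi\le\psi_L+b^{-2L}$.

Both $S$ and $b^{-2}Z$ are linear combinations of $\phi(t-j/b)$, $0\le j<b$, with coefficients in $[-1,1]$. Indeed, their initial slopes are $1-1/b$ and $1/b$, and their slope jumps are $\pm2/b$. Hence a unit network with $L$ hidden layers and no output bias computes $\psi_L$: its layer $\ell+1$ holds the $b+1$ nonnegative numbers

$$\psi_\ell(t),\qquad b^{-2\ell}\phi(Z^\ell(t)-j/b),\quad0\le j<b.$$

For $|u|,|v|\le1/2$ we have $uv=\psi(\frac{1+u-v}2)-\psi(\frac{1+u+v}2)$. Replacing $\psi$ by $\psi_L$ gives an approximate product with error at most $b^{-2L}$ and absolute value at most $1/4$.

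Now use $\mathfrak n$ blocks of $L$ layers, and carry $\phi(\pm x_i)$ throughout. Block $j$ forms each monomial of degree between $2$ and $\min\{n',2^j\}$ as the approximate product of two monomials of degree at most $2^{j-1}$. Since all factors are bounded by $1/2$, the largest error grows by at most $b^{-2L}$ per block. The first layer of a block has weights that are half-sums or half-differences of numbers in $[-1,1]$, and biases in $[-1/2,1/2]$. The result is therefore a unit network. □

## Appendix B Approximation of piecewise smooth functions

**Proposition B.1.** *Let $f=\mathbb I_Kg\in\mathcal E^p_{r,\beta,d,B}$ and $w\in\mathbb N$.*

*(i) There is a unit network $\Phi$ with architecture $(w,w,w)$ such that*

$$\|\Phi-f\|_{L_p(\Omega)}=O(w^{-\beta'/d}+w^{-2}).$$

*(ii) Suppose that the first hidden layer may also contain given continuous functions $z_\mu:\Omega\to[0,1]$, $2\le|\mu|\le n'$, with $|z_\mu-\frac12-x^\mu|\le\eta$. Then $w^{-2}$ can be replaced by $\eta$.*

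*Proof.* Let $N$ be a large integer and $W=N^d$. In case (i) put $\eta=W^{-2}$. We construct a network with widths at most $C_0W$ and error $O(N^{-\beta'}+\eta)$. The proposition then follows with $N=\lfloor(w/C_0)^{1/d}\rfloor$, since the zero network suffices for bounded $w$.

*Local polynomials.* Divide $\Omega$ into $W$ cubes $I$ of side $1/N$.

For the boundary we use a second partition. Divide $\Omega$ into cubes of side $2^{-r}$. By (3.1), on each of them $K=\{u\ge0\}$ for a function $u(x)=x_i+\gamma(x_{-i})$. Cut this cube into columns $J$ parallel to the $i$-th axis, with base of side $1/N_K$, where

$$N_K=2^r\lceil W^{1/(d-1+\beta)}\rceil.$$

There are $O(N_K^{d-1})=O(W^{1-\alpha})$ columns in all, and $N_K^{-\beta}\le W^{-\alpha}$.

Take the Taylor polynomial of $g$ of degree $n'$ at the center of each $I$. For each $J$, take $x_i$ plus the Taylor polynomial of $\gamma$ of degree $n$ at the center of the base. All these polynomials have coefficients $O(1)$ in the monomial basis. Replace their monomials by the approximations of Lemma A.1. In case (ii), use instead $\phi(x_i)-\phi(-x_i)$ and $z_\mu-\frac12$ in the polynomials of $g$. By Taylor's theorem, the resulting functions $g_I$ and $u_J$ satisfy, for a constant $A$,

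$$|g_I|,|u_J|\le A\ \text{ on }\Omega,\qquad|g_I-g|\le A(N^{-\beta'}+\eta)\ \text{ on }I,\qquad|u_J-u|\le AW^{-\alpha}\ \text{ on }J. \tag{B.1}$$

*The network.* The $\ell_1$-distance from $x$ to a box $R=\prod_i[a_i,b_i]$ is

$$D_R(x)=\sum_{i=1}^d\big[\phi(a_i-x_i)+\phi(x_i-b_i)\big].$$

With $T=\lceil W^\alpha\rceil$, define

$$\boxed{\begin{gathered}
G_\pm=\sum_I\phi\Big(\pm\frac{g_I}W-ND_I\Big),\qquad U=\sum_J\phi\Big(-\frac{u_J}W-D_J\Big),\\
\Phi=W\big[\phi(G_+-TU)-\phi(G_--TU)\big].
\end{gathered}}\tag{B.2}$$

We realize the integer factors $N$, $T$ and $W$ by repeating neurons.

- Layer 1 contains the $O(W)$ neurons that form the $g_I$ and $u_J$. It also contains the $O(N_K)$ distinct neurons that form the $D_J$, and $N$ copies of the $O(N)$ distinct neurons that form the $D_I$.
- Layer 2 contains the $2W$ summands of $G_\pm$ and $T$ copies of the $O(W^{1-\alpha})$ summands of $U$.
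- Layer 3 contains $W$ copies of each of the two neurons $\phi(G_\pm-TU)$.

Since $d\ge2$, all three widths are $O(W)$. The parameters of layer 1 lie in $[-1,1]$, and every later parameter is $0$, $\pm1$ or $O(1/W)$. Thus $\Phi$ is a unit network for large $N$.

*The error.* Let $E\subset\Omega$ consist of the points that

- lie within $A/(NW)$ of a hyperplane of the grid of mesh $1/N$, or
- lie within $A/W$ of a hyperplane of the grid of mesh $1/N_K$, or
- satisfy $|u|\le2AW^{-\alpha}$ in their cube of side $2^{-r}$.

The last condition confines $x_i$ to an interval of length $4AW^{-\alpha}$. Hence

$$|E|=O(W^{-1}+N_KW^{-1}+W^{-\alpha})=O(W^{-\alpha}).$$

Let $x\in(I\cap J)\setminus E$. The distance terms in (B.2) make the summands of all other cubes and columns vanish, so

$$G_\pm(x)=\phi(\pm g_I(x))/W,\qquad U(x)=\phi(-u_J(x))/W.$$

If $x\in K$, then $u_J(x)>0$ by (B.1). Thus $U(x)=0$ and $\Phi(x)=g_I(x)$. If $x\notin K$, then $u_J(x)<-AW^{-\alpha}$. Thus $TU(x)\ge A/W\ge G_\pm(x)$ and $\Phi(x)=0$. In both cases, $|\Phi(x)-f(x)|\le A(N^{-\beta'}+\eta)$.

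Once $W>A$, at most $3^d$ summands of $G_\pm$ are nonzero at any point of $\Omega$. As $U\ge0$, this gives $|\Phi|\le3^dA$ on all of $\Omega$. Therefore

$$\int_\Omega|\Phi-f|^p\le A^p(N^{-\beta'}+\eta)^p+(3^dA+B)^p|E|.$$

The claim follows because $W^{-\alpha}=N^{-p\beta'}$. □

## Appendix C Proof of Theorem 3.1

*Proof.* Put $Q=2^{2m+1}$ and $\varepsilon=Q^{-\beta'/(d+\beta')}$. Since

$$\frac{\beta'}{d+\beta'}=\frac{\beta}{p(d-1+\beta)+\beta},$$

we must achieve the error $O(\varepsilon)$. Let $w=N_g^d$, so that $w^{-\beta'/d}\le2^{\beta'}\varepsilon$. In (3.2), the layers of $\vec n_{\theta_2}$ are followed by at least three layers of width at least $w$. We place the network of Proposition B.1 in the first three of them.

If $\beta'\le2d$, then $w^{-2}\le w^{-\beta'/d}$. Part (i) and padding finish the proof.

If $\beta'>2d$, place the network of Lemma A.2 in the first $\mathfrak nL$ layers of $\vec n_{\theta_2}$, whose widths exceed $3(2^k+2)P$. The next layer can form the $P-d-1$ neurons $z_\mu=\phi(y_\mu+\frac12)$, $2\le|\mu|\le n'$, with parameters in $[-1,1]$. By (3.3), these and the neurons $\phi(\pm x_i)$ fit in the remaining $r'_g-1$ layers of $\vec n_{\theta_2}$, if there are any. Part (ii) now applies with

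$$\eta=\mathfrak n\,2^{-2kL}\le\mathfrak n/Q\le\mathfrak n\,\varepsilon,$$

and padding gives the required architecture. □

## Appendix D Counterexamples to the printed statement

Both examples use the printed architecture (6.2)–(6.3) of Shin et al. (2024), with

$$d=2,\qquad r=B=k=1,\qquad L=m+1,\qquad Q=2^{2m+1},\qquad\mathrm M=4Q.$$

We take $s'=s''=s_h=s_I=s'_g=s''_g=1$, $r'=r''=r'''=r_h=r_I=r'_g=r''_g=2$ and $r'''_g=6$. All the printed hypotheses hold for large $m$, and the two branches have equal length.

With $W=Q^{2/(2+\beta)}$, the network consists of $O(m)$ layers of bounded width, one layer of width $38$, nine layers of width $O(W)$, and $L$ layers of width $12$. Its output on $\Omega$ is Lipschitz in the parameters with constant $2^{O(m^2)}$. We may therefore round the parameters to $O(m^2)$ bits at the cost of an error $1/Q$, which is smaller than the claimed rate. We take $K=\Omega$, which corresponds to $\gamma\equiv1/2$.

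**Example D.1** (The exponent). Let $p=2$ and $\beta=6$. Then $\beta'=6/7$ and $W=Q^{1/4}$, and the claimed error is $O(Q^{-3/10})$. There are at most $2^{O(m^2Q^{1/2})}$ rounded networks.

For small $\delta$, covering $\mathcal F_{\beta',2,1}$ by $L_1$-balls of radius $\delta$ requires at least $2^{c\delta^{-2/\beta'}}$ balls (Clements, 1963). The same then holds for $L_2$-balls. The claimed error thus requires $2^{c'Q^{7/10}}$ networks, a contradiction for large $m$.

**Example D.2** (The narrow layer). Let $p=2/(1+\beta)$, so that $\beta'=\beta$ and the misprint plays no role. An integer $q>468$ and then $\beta>4$ will be chosen large, and constants may depend on both. The claimed error is $O(Q^{-2/3})$.

We count affine pieces layer by layer, as in Bartlett et al. (2019), using that $j$ hyperplanes cut $\mathbb R^s$ into at most $(j+1)^s$ regions. Write $\Phi=H\circ V\circ F$. Here $F:\Omega\to\mathbb R^{38}$ ends at the layer of width $38$, and $V:\mathbb R^{38}\to\mathbb R^{12}$ consists of the nine wide layers and the affine map after them. Then $V$ has $O(W^{342})$ affine pieces, and there are at most $2^{O(m^3)}$ rounded pairs $(F,H)$.

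Divide $\Omega$ into $m^4$ horizontal strips of height $h=m^{-4}$. Let $\chi_j(x_2)$ be a rescaled copy of a fixed smooth bump, supported in strip $j$ and equal to $1$ on its middle half $\Sigma_j$. Let the $\pi_j$ be polynomials of degree less than $q$, with all coefficients independent and uniform in $[0,1]$. For a small constant $c$,

$$g(x)=ch^\beta\sum_j\chi_j(x_2)\,\pi_j(x_1)\in\mathcal F_{\beta,2,1}.$$

Suppose that a rounded network approximates $g$ as claimed, and that $m$ is large. By Markov's inequality, $|\Phi-g|\le ch^\beta Q^{-1/2}$ on at least half of each $\Sigma_j$. Apply the pigeonhole principle to the pieces of $V$. For each $j$, we obtain an affine map $\Lambda:\mathbb R^{38}\to\mathbb R^{12}$ such that

$$|c^{-1}h^{-\beta}H(\Lambda F(x))-\pi_j(x_1)|\le Q^{-1/2}\tag{D.1}$$

on a proportion at least $\rho=W^{-343}$ of $\Sigma_j$. We say that $(F,H)$ *fits* $\pi_j$ when such a $\Lambda$ exists.

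It suffices to show that a fixed pair fits $\pi_j$ with probability at most $1/2$. The probability that some pair fits every $\pi_j$ is then at most $2^{O(m^3)-m^4}<1$, so some $g$ violates the claim.

Call $(x^1,\dots,x^q)\in\Sigma_j^q$ *separated* if the first coordinates differ pairwise by at least $\rho/(4q)$. If $(F,H)$ fits $\pi_j$, then choosing the points one at a time shows that a proportion at least $(\rho/2)^q$ of all tuples are separated and satisfy (D.1) with a common $\Lambda$.

Fix a separated tuple. The map $\Lambda\mapsto(H(\Lambda F(x^i)))_{i\le q}$ is a ReLU network on $\mathbb R^{468}$ with $L$ layers of width $12q$. Its range lies in at most $(12q+1)^{468L}$ affine subspaces of dimension at most $468$, and this remains true after scaling by $c^{-1}h^{-\beta}$. The $Q^{-1/2}$-neighborhood of each such subspace meets $[-2,2]^q$ in volume $O(Q^{-(q-468)/2})$.

By the Vandermonde formula, the random vector $(\pi_j(x^i_1))_{i\le q}\in[-2,2]^q$ has density at most $(4q/\rho)^{q^2}$. Since $2^L\le Q$, Fubini's theorem bounds the probability of fitting by

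$$O\big(W^{343(q+q^2)}\,Q^{468\log_2(12q+1)-(q-468)/2}\big).$$

Choose $q$ so that the exponent of $Q$ is at most $-1$. Then choose $\beta$ so that $W^{343(q+q^2)}\le Q^{1/2}$. The probability tends to zero as $m\to\infty$, as required.
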